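\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\myparagraph#1{\vspace{4pt}\noindent{\bf #1~~}}
\def\calC{{\cal C}}
\def\calE{{\cal E}}
\def\calT{{\cal T}}
\def\calX{{\cal X}}
\def\rep#1{\langle #1\rangle}

\begin{document}

\title{\Large\bf A complexity dichotomy for CRFs with regular patterns\\ on sequences and trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a pattern-based Conditional Random Field (CRF), a labeling pays a position-dependent cost for each occurrence of a given word. We add arbitrary finite-state features to this model: regular languages tested on intervals or, more generally, monadic second-order formulas with $k$ free variables and a separate cost for every $k$-tuple of positions. The random object can be a labeling of a sequence, a labeling of a tree, or a parse under a multiple context-free grammar.

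For every grammar and every finite set of features we determine whether exact inference is tractable. There is a single obstruction, which we call a {\em coupling}. If it is absent, a dynamic program of polynomial size solves inference over every commutative semiring. If it is present, then MAP is NP-hard, the partition function is \#P-hard and NP-hard to approximate, and every chart-based dynamic program or linear programming formulation has size $2^{\Omega(n)}$, unconditionally. The criterion is decidable for sequence labeling, for tree labeling, and for parsing models in which the sentence enters through the costs.
\end{abstract}

Which long-range features can be added to a CRF without losing exact inference? Consider first labelings $x=x_1\ldots x_n$ over a finite alphabet $D$, distributed as $p(x)=\frac1Z\exp\{-E(x)\}$. In a {\em pattern-based CRF}~\cite{Ye,TK} each term of the energy tests whether a substring $x_{i:j}$ equals a given word, and inference takes time polynomial in $n$ and in the total length of the words. Qian et al.~\cite{Qian} proposed to replace the word by a set of words. If the sets may contain words of any length, we obtain
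\begin{equation}
E(x)=\sum_{R}\;\sum_{1\le i\le j\le n}\psi^R_{ij}\cdot[x_{i:j}\in R],
\label{eq:span}
\end{equation}
where $[\cdot]$ is 1 for a true statement and 0 otherwise. The costs $\psi^R_{ij}$ can depend on the observation in any way, so we regard them as the input. Takhanov and Kolmogorov~\cite{TK} pointed out that the algorithm of~\cite{Qian} can take exponential time and came with no polynomially solvable subclass. Both behaviors occur already for regular languages: $R=1^*$ gives a model of semi-Markov type, while $R=1D^*1$ gives an arbitrary quadratic function of Boolean variables.

The same question arises for features with more than two arguments, and for trees in place of sequences. We treat these cases together. Let $x$ range over the parses of a string $z$ of length $n$ under a fixed grammar, and let
\begin{equation}
E(x)=\sum_{f\in\Gamma}\;\sum_{{\bf i}\in[1,n]^k}\psi^f_{\bf i}\cdot f_{\bf i}(x)\;+\;\sum_{\alpha\in\Pi}\psi_\alpha\cdot[\alpha\mbox{ occurs in }x].
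\label{eq:model}
\end{equation}
Here $\Gamma$ is a fixed finite set of properties of $k$-tuples of positions, definable in monadic second-order logic (MSO), and $\Pi$ is a list of explicit patterns given in the input. The pattern-based CRF is obtained on sequences with $\Gamma=\varnothing$.

\myparagraph{Inference} We classify the complexity of MAP (minimizing $E$), of the partition function $Z$ and of marginals, for every grammar and every $\Gamma$. Informally, a feature has a {\em coupling} if parses can contain two arbitrarily long rows of independent binary choices, and the feature can be placed so as to depend on any one choice from each row.

It is not surprising that a coupling makes inference hard. Our main contribution is the converse: {\em without couplings there is always a dynamic program of polynomial size}, and it can be built in polynomial time. This has three consequences.
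\begin{itemize}
\item Unless P$=$NP, dynamic programming solves every model~\eqref{eq:model} that any method solves in polynomial time.
\item There is nothing in between: the smallest dynamic program has worst-case size either $n^{O(1)}$ or $2^{\Theta(n)}$.
\item Features that are tractable separately are tractable together, however different their individual algorithms are.
\end{itemize}

\myparagraph{Related work} Polynomial algorithms are known for many particular families of features. They include explicit words~\cite{Ye,TK}, semi-Markov segments and their higher-order versions~\cite{SC,Cuong}, and words combined with a weighted context-free grammar~\cite{TKcfg}. Takhanov~\cite{Takhanov} considers predicates of fixed arity on adjacent variables and bounds the running time by the size of a closure of the predicate set. Papay et al.~\cite{Papay} allow regular expressions, with a cost that depends only on the end of the match. This is the case $k=1$ of~\eqref{eq:model}, which also corresponds to the classical MSO optimization theorems with weights on single vertices~\cite{ALS}. To our knowledge no classification was known for $k\ge2$, even for~\eqref{eq:span} with one regular language. The dichotomy for valued constraint satisfaction~\cite{KKR} does not apply, since a term of~\eqref{eq:model} can depend on unboundedly many variables.

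The closest structural result concerns sliding windows. Ganardi et al.~\cite{Ganardi} record the Myhill--Nerode classes of all suffixes of a word with respect to a regular language $R$. They show that the number of such records is polynomial exactly when $R$ is a Boolean combination of regular left ideals and regular length languages. This yields a forward algorithm for such $R$, but it is not the boundary for inference: $R=1D^*$ has exponentially many records and is trivial in~\eqref{eq:span}. Our profiles are a quotient of such records, extended to tuples and trees, and their number is polynomial for {\em every} feature.

The proofs use Simon's factorization forests~\cite{Simon}. Pumping loops that carry the variables of a query is a familiar device in the study of growth rates, see e.g.~\cite{Bojanczyk}. Our algorithm pairs an inside state with an outside state, as a bimachine does~\cite{Schutz}, and borrows weight pushing from~\cite{Mohri} and match sets from~\cite{HO}.

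\section{Notation and preliminaries}\label{sec:prelim}
We use the following terminology.
\begin{itemize}
\item A {\em grammar} $G$ is a multiple context-free grammar~\cite{Seki} in binary form. A nonterminal $A$ derives tuples of $d(A)\ge1$ strings, and $d(S)=1$ for the start symbol $S$. A rule is either $A\to a$, where $a$ is a terminal and $d(A)=1$, or $A\to r(B,C)$. The latter builds each of its $d(A)$ strings as a prescribed non-empty concatenation of the strings derived from $B$ and $C$, using each of these exactly once overall. Rules have names, so a rule can have several copies. Context-free grammars in Chomsky normal form are a special case.

\item A derivation tree is a binary tree whose nodes carry rules. A {\em fragment} is a derivation tree, from any nonterminal, in which some subtrees are replaced by {\em holes}. A hole keeps its nonterminal and does not count as a leaf. A {\em tree} is a fragment with no holes, and a {\em context} is a fragment with exactly one. The empty context is $\Box$, and $cy$ is the result of putting $y$ into the hole of $c$. The {\em spine} of a context consists of the nodes above its hole, and each of them has one {\em side subtree}. A {\em subcontext} of $y$ is a connected part of $y$ that is a context. In particular, it contains its side subtrees entirely.

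\item The {\em shape} of a tree or context consists of the nonterminals of its root and hole and of its {\em yield}, the tuple of strings it derives. The strings of the hole appear in the yield as variables. Leaves are numbered in the order of their terminals in the yield. A {\em parse} of $z$ is a tree with root $S$ and yield $z$; the numbers of its leaves are called {\em positions}. Yields compose by substitution, which gives the following property.

{\bf (S)} If a subtree or subcontext is replaced by one of the same shape, then the shape of the whole and the numbers of the other leaves do not change, and the $j$th leaf of the new part gets the number of the $j$th leaf of the old part.

\item Fix $k\ge1$. A {\em marking} is a partial map from the set of marks $[1,k]$ to the leaves, and it is {\em full} if all marks are used. We identify leaves with their numbers, so fragments of the same shape have the same markings. We write $\bar y$ for $y$ with the marks erased. Marked fragments are composed only when their sets of marks are disjoint.

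\item A {\em feature} $f$ is a $\{0,1\}$-valued function of fully marked parses that is computed by a finite deterministic bottom-up tree automaton. Equivalently, it is defined by an MSO formula with $k$ free variables ranging over leaves~\cite{TW}. A feature may ignore some marks, so a common $k$ is no restriction. By $f_{\bf i}(x)$ we denote the value of $f$ on $x$ with the marks at positions ${\bf i}\in[1,n]^k$.

\item A {\em pattern} is a fragment with at least one leaf and at most two holes, together with a position for each leaf. It {\em occurs} in a parse $x$ if $x$ contains a copy of it with the leaves at these positions. There is at most one such copy.
\end{itemize}

The grammar $G$ and a finite set of features $\Gamma$ are fixed. An {\em instance} consists of a string $z$ of length $n$ and a set $\Pi$ of patterns with $L$ nodes in total. Its {\em terms} are the functions $f_{\bf i}(x)$ and $[\alpha\mbox{ occurs in }x]$ from~\eqref{eq:model}. Given a weight $\omega_g$ for each term $g$ in a commutative semiring, we want to compute
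\begin{equation}
Z=\bigoplus_{x\text{ a parse of }z}\;\;\bigotimes_{g\,:\,g(x)=1}\omega_g.
\label{eq:Z}
\end{equation}
With $(+,\times)$ and $\omega_g=e^{-\psi_g}$ this is the partition function. With $(\min,+)$ and $\omega_g=\psi_g$ it is the minimum energy.

\myparagraph{Example 1} {\em Take an unambiguous grammar in Chomsky normal form and make $|D|$ copies of each terminal rule. We call the result a {\em labeling grammar}. Starting from $S\to AS\mid\bullet$ and $A\to\bullet$, the parses of $\bullet^n$ are the labelings in $D^n$, and the contexts from $S$ to $S$ are the words over $D$. Every word placed on an interval is a pattern. For regular $R$ the test $[x_{i:j}\in R]$ is a feature with $k=2$.}

\myparagraph{Example 2} {\em Start instead from the usual grammar for the prefix notation of binary trees. Then $z$ encodes an input tree, and its parses are the labelings of the nodes. Through the standard MSO interpretation this also covers labelings of a graph given with a tree decomposition of bounded width.}

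\myparagraph{Example 3} {\em In a discriminative parser the sentence enters through the costs, so $G$ can be taken to have a single terminal. The usual scores of rules applied to given spans are features, with marks on the endpoints of the spans.}

\myparagraph{Charts} We use the standard hypergraph model of dynamic programming. It has finitely many {\em items}, among them a root, and an acyclic set of {\em edges}. An edge has one head and at most two tails, and it {\em carries} a set of terms. The root is not a tail. A {\em derivation} of an item is an edge with this head together with derivations of its tails. The hypergraph is a {\em chart} for an instance if the derivations of the root are in bijection with the parses of $z$, in such a way that each term $g$ is carried exactly $g(x)$ times in the derivation of $x$. Its size is the number of edges.

One bottom-up pass over a chart computes~\eqref{eq:Z} in any commutative semiring. A second, top-down pass gives the marginals, a MAP derivation or a sample~\cite{Goodman}.

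\myparagraph{Couplings} A {\em switch} is a pair $(u_0,u_1)$ of non-empty marked contexts with the same shape and the same marking, whose root and hole have the same nonterminal. Let $(u_0,u_1)$ and $(v_0,v_1)$ be switches, and let $x$ be a fully marked parse containing $u_0$ and $v_0$ as disjoint subcontexts. Write $x[u,v]$ for the result of replacing them by $u$ and $v$. These data form a {\em coupling} of $f$ if there is a table $F:\{0,1\}^2\to\{0,1\}$ such that
\begin{equation}
f\big(x[Pu_aP',\,Qv_bQ']\big)=F(a,b)\qquad\forall a,b,\quad\forall P,P'\in\{\bar u_0,\bar u_1\}^*,\quad\forall Q,Q'\in\{\bar v_0,\bar v_1\}^*
\label{eq:coupling}
\end{equation}
and
\begin{equation}
\Delta:=F(0,0)-F(0,1)-F(1,0)+F(1,1)\ne0.
\label{eq:delta}
\end{equation}
Since $F$ is Boolean, \eqref{eq:delta} just says that $F$ depends on both arguments. For instance, $[x_{i:j}\in1D^*1]$ has a coupling with $F(a,b)=ab$: let $u_a$ be the letter $a$ with the first mark and $v_b$ the letter $b$ with the second.

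\begin{theorem}\label{th:main}
Let $G$ be a grammar and $\Gamma$ a finite set of features.\\
(a) If no $f\in\Gamma$ has a coupling, then a chart for any instance can be constructed in time $(n+L)^{O(1)}$.\\
(b) If some $f\in\Gamma$ has a coupling, then MAP is NP-hard, and computing $Z$ or the marginals is \#P-hard. Moreover, there are infinitely many instances with $L=O(n)$ for which every chart has size $2^{\Omega(n)}$.\\
(c) If $G$ is a labeling grammar or has a single terminal, then it is decidable, given $G$ and $\Gamma$, which case holds.
\end{theorem}

The proof is organized as follows.

\noindent{\bf Sec.~\ref{sec:profiles}}: an equivalence on trees and contexts that has polynomially many classes for every $\Gamma$.\\
{\bf Sec.~\ref{sec:easy}}: the algorithm of part (a).\\
{\bf Sec.~\ref{sec:hard}}: a stronger form of part (b).\\
{\bf Sec.~\ref{sec:test}}: part (c), with examples.

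\section{Counting profiles}\label{sec:profiles}
Fix one automaton whose state at the root determines all features in $\Gamma$. The {\em type} $\tau(y)$ of a marked tree $y$ consists of its root nonterminal, its set of marks and the state reached on it. The type of a marked context consists of its two nonterminals, its set of marks and the map it induces on states. There are finitely many types, and the type of a composition is determined by the types of its parts. In particular, the types of unmarked non-empty contexts form a finite semigroup, once a zero is added for undefined products.

Suppose that a marked tree or context $y$ has a subcontext $p\,u_0\,p'$, where $(u_0,u_1)$ is a switch, $p$ and $p'$ are unmarked, and
\begin{equation}
\tau(p)=\tau(p')=\tau(\bar u_0)=\tau(\bar u_1)=e,\qquad ee=e.
\label{eq:flip}
\end{equation}
Replacing this $u_0$ by $u_1$ is called a {\em flip}. If a flip turns $y$ into $y'$, then $(\tau(y),\tau(y'))$ is a {\em flip pair}. Flips are reversible. Let $\approx$ be the equivalence relation on types generated by the flip pairs. Equivalent types have the same nonterminals and the same set of marks.

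The {\em profile} of an unmarked tree or context $y$ consists of its shape and of the map
$$
\mu\;\longmapsto\;\mbox{the $\approx$-class of }\tau(y\mbox{ marked by }\mu),
$$
defined on all markings $\mu$. We write $y\sim y'$ if $y$ and $y'$ have the same profile.

\begin{lemma}\label{lemma:congruence}
If $c\sim c'$ and $y\sim y'$ then $cy\sim c'y'$. If $y_1\sim y_1'$ and $y_2\sim y'_2$ then $r(y_1,y_2)\sim r(y'_1,y'_2)$. Here the compositions are assumed to be well-formed trees or contexts.
\end{lemma}
\begin{proof}
By (S) the two compositions have the same shape, and a marking splits among their parts in the same way. A flip inside a part is a flip of the whole. Hence composing both types of a flip pair with the type of a fixed marked fragment gives a flip pair. Apply this along chains of flip pairs, first for one part and then for the other.
\end{proof}

Given $z$, call an unmarked tree or context {\em admissible} if it has at most $n$ leaves and every maximal run of terminals in its yield is a substring of $z$. Parses of $z$ are admissible, and so are all subtrees and subcontexts of an admissible fragment. A yield has a bounded number of runs, so there are $n^{O(1)}$ admissible shapes. Here and below, constants depend only on $G$, $k$ and the automaton.

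\begin{theorem}\label{th:count}
For every $z$, the admissible trees and contexts have $n^{O(1)}$ different profiles.
\end{theorem}

Note that a profile has up to $(n+1)^k$ entries, and that the theorem makes no assumption about couplings.

\subsection{Proof of Theorem~\ref{th:count}}
A subcontext $u$ of an unmarked tree or context $y$ is {\em padded} if it extends in $y$ to a subcontext
\begin{equation}
p_1\cdots p_k\;u\;p_{k+1}\cdots p_{2k}
\label{eq:padded}
\end{equation}
whose $2k+1$ factors are non-empty and have the same idempotent type. We show that the interior of a padded subcontext does not affect the profile, and that boundedly many padded subcontexts cover almost all of $y$.

\begin{lemma}\label{lemma:replace}
If $y'$ arises from $y$ by replacing a padded subcontext $u$ with a context of the same shape and type, then $y\sim y'$.
\end{lemma}
\begin{proof}
The shapes agree by (S). Apply the same marking to $y$ and $y'$. If no mark falls in $u$, the resulting types are equal. Otherwise at most $k-1$ marks lie outside $u$, so in~\eqref{eq:padded} there are unmarked factors $p_a$ and $p_b$ with $a\le k<b$. The marked contexts between $p_a$ and $p_b$ in $y$ and in $y'$ form a switch satisfying~\eqref{eq:flip}. Thus the two marked fragments differ by a flip.
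\end{proof}

A {\em segment} of a context is an interval of its spine together with the side subtrees.

\begin{lemma}\label{lemma:path}
There is a constant $K$ such that every context has at most $K$ padded segments that contain all but at most $K$ of its spine nodes.
\end{lemma}
\begin{proof}
Simon's theorem~\cite{Simon} states that for each finite semigroup there is a constant $H$ with the following property. Every non-empty word over the semigroup has a factorization tree of height at most $H$ in which, at each node with three or more children, all children have the same idempotent product.

Write the context as a product of segments with one spine node each, and apply the theorem to their types. Descend from the root of the factorization tree. At a node with at most $2k$ children, visit all of them. At a node with more children, visit the first $k$ and the last $k$; the product of the others is a padded segment. We obtain at most $(2k)^H$ padded segments and visit at most $(2k)^H$ leaves.
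\end{proof}

One cannot simply apply Lemma~\ref{lemma:path} recursively to the uncovered side subtrees, since the depth of this recursion need not be bounded. The next proof avoids it.

\begin{lemma}\label{lemma:cover}
Every tree or context has $O(1)$ padded subcontexts, possibly overlapping, that cover all but $O(1)$ of its nodes.
\end{lemma}
\begin{proof}
Consider a tree first. Call a node {\em absorbed} if its whole subtree lies in some padded subcontext, and let $U$ be the set of the other nodes. This set contains the root and is closed under taking ancestors.

For a path $\pi$ from the root to a leaf, replace the leaf by a hole and apply Lemma~\ref{lemma:path}. The nodes of $\pi$ outside the resulting segments will be called {\em exceptional} for $\pi$. They are the leaf and at most $K$ others. If a node of $\pi$ is not exceptional, its child off $\pi$ is absorbed. Therefore every path has at most $K$ nodes with both children in $U$. It follows that $U$ is covered by at most $2^K$ root-to-leaf paths. Fix such paths.

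Select the padded segments of these paths. In addition, for each absorbed child of an exceptional node of these paths, select a padded subcontext containing the subtree of this child. We claim that the selection covers every node $w$ that is not exceptional for a fixed path.

On the way from the root to $w$, take the last node of $U$ and a fixed path $\pi$ through it. Let $v$ be the last node of $\pi$ on the way to $w$. If $v$ is not exceptional for $\pi$, then $w$ lies in the segment that contains $v$. Otherwise $v\ne w$, and the child of $v$ towards $w$ is not in $U$. This child is absorbed, so $w$ is covered again.

For a context, apply Lemma~\ref{lemma:path} to it, and then apply the case of trees to the at most $K$ uncovered side subtrees.
\end{proof}

We can now prove the theorem. Let $y$ be admissible, and select padded subcontexts by Lemma~\ref{lemma:cover}. If $y$ has a hole, treat it as a node. Let $X$ consist of the root, the hole, the uncovered nodes and, for each selected subcontext, the $2k+2$ nodes that delimit the factors in~\eqref{eq:padded}. Close $X$ under lowest common ancestors. Then $|X|=O(1)$.

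Deleting $X$ leaves at most $2|X|$ connected {\em pieces}. Each piece is a tree or a context, because a piece with two holes would contain the lowest common ancestor of two nodes of $X$. Define the {\em summary} of $y$ by contracting each piece to a single node labeled with its shape and type. Pieces are admissible, so there are $n^{O(1)}$ summaries.

It remains to show that $y\sim y'$ whenever $y$ and $y'$ have the same summary. Each piece of $y$ meets a selected subcontext. It then lies inside this subcontext, since the piece is connected and avoids the delimiting nodes. Replace the pieces of $y$ by those of $y'$, one at a time. Each step preserves the shape and type of every subcontext delimited by nodes of $X$. Hence the selected subcontexts stay padded throughout, and Lemma~\ref{lemma:replace} applies to each step. This gives $y\sim y'$.

\section{No couplings: polynomial-time algorithm}\label{sec:easy}
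The absence of couplings is used only through the following condition.
\begin{quote}
$(\ast)$ Let a flip turn a marked context $c$ into $c'$, and let a flip turn a marked tree $t$ into $t'$. If $ct$ is a fully marked parse, then $f(ct)-f(ct')=f(c't)-f(c't')$ for all $f\in\Gamma$.
\end{quote}

\begin{lemma}\label{lemma:star}
If no $f\in\Gamma$ has a coupling, then $(\ast)$ holds.
\end{lemma}
\begin{proof}
The two flips take place in disjoint subcontexts $pu_0p'$ and $qv_0q'$ of $x=ct$. By~\eqref{eq:flip}, the context $pPu_aP'p'$ has the same type as $pu_ap'$ for all $P,P'\in\{\bar u_0,\bar u_1\}^*$, and similarly for $v_b$. So~\eqref{eq:coupling} holds with $F(a,b)=f(x[u_a,v_b])$. As there is no coupling, $\Delta=0$, which is the required identity.
\end{proof}

The algorithm keeps one representative of each profile, and $\rep{y}$ denotes the representative of the profile of $y$. An item describes a node of a parse by the profiles of the context above it and of the tree below it. For a parse $x$ of $z$ let $\Phi(x)$ be the vector of all values $f_{\bf i}(x)$.

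A {\em subpattern} is the part of a pattern in $\Pi$ at and below one of its nodes, with the positions of the leaves retained. The {\em match set} of a node $v$ of a parse is the set of subpatterns that occur with their root at $v$. For a leaf it is determined by the rule and the position. For any other node it is determined by the rule and the match sets of the children.

\begin{algorithm}[ht]
\caption{Constructing a chart}\label{alg:chart}
\begin{algorithmic}[1]
\STATE compute representatives $\calT$ of the admissible trees and $\calC$ of the admissible contexts with root $S$: start from $\calT=\varnothing$, $\calC=\{\Box\}$, and keep adding single leaves, trees $r(t_1,t_2)$ and contexts $c\,r(\Box,t_2)$, $c\,r(t_1,\Box)$, with $c\in\calC$ and $t_1,t_2\in\calT$, whenever they are admissible and have a new profile
\STATE create an item $(c,t)$ for all $c\in\calC$, $t\in\calT$ such that $ct$ is a parse of $z$, and create the following edges, each with an integer vector $w$:
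\begin{itemize}
\item for each item $(\Box,t)$, an edge with this tail, with the root as head, and with $w:=0$;
\item for each item $(c,t)$ and each terminal rule $r\sim t$, an edge with head $(c,t)$, no tails and $w:=\Phi(cr)$;
\item for each item $(c,t)$, rule $r$ and $t_1,t_2\in\calT$ with $r(t_1,t_2)\sim t$, an edge with head $(c,t)$ and tails $(c_1,t_1)$, $(c_2,t_2)$, where $c_1=\rep{c\,r(\Box,t_2)}$, $c_2=\rep{c\,r(t_1,\Box)}$, and
\begin{equation}
w:=\Phi(c\,r(t_1,t_2))-\Phi(c_1t_1)-\Phi(c_2t_2)
\label{eq:w}
\end{equation}
\end{itemize}
\STATE for each item $I$ other than the root, compute bottom-up the coordinatewise minimum $M(I)$ of the sum of $w$ over the derivations of $I$; set $M(\mbox{root}):=0$. Let each edge carry the terms $f_{\bf i}$ whose coordinate is positive in
\begin{equation}
w':=w+\sum\nolimits_{\text{tails }I}M(I)-M(\mbox{head})
\label{eq:push}
\end{equation}
\STATE going bottom-up, split each item other than the root according to the match sets that arise, copying each edge for all combinations of match sets of its tails. Let each edge below the root also carry the patterns of $\Pi$ in the match set of its head
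\end{algorithmic}
\end{algorithm}

Step 4 is well defined, since the position of a leaf with item $(c,t)$ is determined by the shape of $c$.

\begin{theorem}\label{th:correct}
If $(\ast)$ holds, then Algorithm~\ref{alg:chart} returns a chart for the instance.
\end{theorem}

\myparagraph{Complexity} The relation $\approx$ is a fixed finite table, so a profile can be computed with at most $(n+1)^k$ evaluations of a type. By Theorem~\ref{th:count} the sets $\calT$ and $\calC$ have size $n^{O(1)}$. Steps 1--3 therefore take time $n^{O(1)}$. Step 4 takes time $(n+L)^{O(1)}$ by the next lemma. Together with Lemma~\ref{lemma:star} and Theorem~\ref{th:correct}, this gives Theorem~\ref{th:main}(a).

\begin{lemma}\label{lemma:match}
The nodes of all parses of $z$ have at most $(L+1)^5$ different match sets.
\end{lemma}
\begin{proof}
View the members of a non-empty match set of $v$ as sets of nodes of the parse. Their union is a fragment with positions, and a subpattern belongs to the match set exactly when it occurs at the root of this fragment. There are at most $L$ subpatterns, so it suffices to cover the union by five members.

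Take an inclusion-maximal member $\alpha$, and let $h$ be a node at which $\alpha$ has a hole. A member $\beta$ that contains $h$ cannot contain $\alpha$, so it has a hole at a node of $\alpha$. Hence the part of $\beta$ in the subtree of $h$ has at most one hole. If these parts are totally ordered by inclusion, the largest covers all of them. Otherwise two of them have their holes at incomparable nodes, and these two cover the whole subtree of $h$. As $\alpha$ has at most two holes, $1+2\cdot2$ members suffice.
\end{proof}

\myparagraph{Remark 1} The exponent given by the proof of Theorem~\ref{th:count} is very large. The algorithm does not use it, since it only enumerates the profiles that actually occur. We do not claim that the resulting chart has optimal size, and for $\Gamma=\varnothing$ the algorithms of~\cite{TK} are faster.

\subsection{Proof of Theorem~\ref{th:correct}}
By Lemma~\ref{lemma:congruence} and induction on the number of leaves, step 1 finds a representative for every admissible tree and every admissible context with root $S$. The tails in step 2 are items by (S). Their trees have fewer leaves than the tree of the head, so the hypergraph is acyclic.

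Profiles need not determine the values of the features. The next lemma shows that they do separate the effect of the inside from that of the outside.

\begin{lemma}\label{lemma:exchange}
If $ct$ is a parse of $z$, $c\sim c'$ and $t\sim t'$, then $\Phi(ct)-\Phi(ct')=\Phi(c't)-\Phi(c't')$.
\end{lemma}
\begin{proof}
Fix $f$ and ${\bf i}$. In all four parses, ${\bf i}$ splits into the same marking of the context and the same marking of the tree. The value of $f$ is a function $\varphi(\sigma,\rho)$ of their two types. The marked types of $c$ and $c'$ are joined by a chain $\sigma_0,\ldots,\sigma_m$ of flip pairs, and those of $t$ and $t'$ by a chain $\rho_0,\ldots,\rho_l$. Flips preserve nonterminals and sets of marks, so any marked context of type $\sigma_a$ and any marked tree of type $\rho_b$ form a fully marked parse. Applying $(\ast)$ to fragments that witness the flip pairs gives
$$
\varphi(\sigma_a,\rho_b)-\varphi(\sigma_a,\rho_{b+1})-\varphi(\sigma_{a+1},\rho_b)+\varphi(\sigma_{a+1},\rho_{b+1})=0.
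$$
Summing over $a<m$ and $b<l$ proves the claim.
\end{proof}

\begin{lemma}\label{lemma:inside}
Reading off the rules is a bijection from the derivations of an item $(c,t)$ of step 2 to the trees $s\sim t$. The sum of $w$ over the derivation of $s$ is $\Phi(cs)$.
\end{lemma}
\begin{proof}
We use induction on the number of leaves of $t$. The case of one leaf holds by construction.

By Lemma~\ref{lemma:congruence} and the induction hypothesis, every derivation gives a tree $s\sim t$. Conversely, let $s=r(s_1,s_2)\sim t$. A derivation of $s$ must begin with the edge given by $r$, $t_1=\rep{s_1}$ and $t_2=\rep{s_2}$. This edge exists by Lemma~\ref{lemma:congruence}, and by induction the derivation continues in exactly one way. By~\eqref{eq:w} its sum is
$$
\Phi(c\,r(t_1,t_2))+\big[\Phi(c_1s_1)-\Phi(c_1t_1)\big]+\big[\Phi(c_2s_2)-\Phi(c_2t_2)\big].
$$
We have $c_1\sim c\,r(\Box,t_2)$ and $c_2\sim c\,r(t_1,\Box)\sim c\,r(s_1,\Box)$. By Lemma~\ref{lemma:exchange} the two brackets equal
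$$
\Phi(c\,r(s_1,t_2))-\Phi(c\,r(t_1,t_2))\qquad\mbox{and}\qquad\Phi(c\,r(s_1,s_2))-\Phi(c\,r(s_1,t_2)).
$$
The sum therefore telescopes to $\Phi(cs)$.
\end{proof}

Thus the derivations of the root correspond to the parses $x$ of $z$, and $w$ sums to $\Phi(x)$ along each of them. The vectors $w'$ in~\eqref{eq:push} have the same sum, since the values $M(I)$ cancel. They are integral and non-negative. For edges below the root this follows from the definition of $M$, and for edges at the root it follows from $\Phi\ge0$. As $\Phi(x)$ is a 0--1 vector, the term $f_{\bf i}$ is carried exactly $f_{\bf i}(x)$ times.

Finally, step 4 preserves the bijection because match sets are computed deterministically. A pattern is carried once for each of its occurrences, and it has at most one. This proves the theorem.

\section{Couplings: hardness and $2^{\Omega(n)}$ lower bound}\label{sec:hard}
The {\em marginal polytope} of an instance is the convex hull of the vectors $(g(x))_g$, where $g$ ranges over the terms and $x$ over the parses of $z$. Its {\em extension complexity} is the least number of inequalities in a linear program whose feasible set projects onto it.

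\begin{theorem}\label{th:hard}
Suppose that $f\in\Gamma$ has a coupling. The following holds even if all costs are non-positive and $\Pi$ consists of $O(n)$ patterns of constant size.\\
(a) MAP is NP-hard, and it has no $2^{o(n)}$-time algorithm under the Exponential Time Hypothesis.\\
(b) For integer weights $\omega_g\ge1$, computing $Z$ or the marginals is \#P-hard. Approximating $Z$ within a factor $2^{n^\gamma}$ is NP-hard for every constant $\gamma$.\\
(c) For infinitely many instances the marginal polytope has extension complexity $2^{\Omega(n)}$, and every chart has size $2^{\Omega(n)}$.
\end{theorem}

A string has $2^{O(n)}$ parses, so the exponential bounds are tight.

\myparagraph{Remark 2} On sequences the patterns in the proof are ordinary words. They cannot be dropped from the statement: for $D=\{0,1\}$, $R=1D^*1$ and non-positive costs, energy~\eqref{eq:span} alone is submodular.

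\subsection{Proof of Theorem~\ref{th:hard}}
Exchanging $v_0$ and $v_1$ if necessary, assume $\Delta>0$. For $a,b\in\{0,1\}^{2m}$ define the unmarked parse
$$
x(a,b)=\bar x\big[\,\bar u_0\,\bar u_{a_1}\cdots\bar u_{a_{2m}}\,\bar u_0,\;\;\bar v_0\,\bar v_{b_1}\cdots\bar v_{b_{2m}}\,\bar v_0\,\big].
$$
The $4m$ factors that depend on $a$ or $b$ are called {\em slots}. By (S), all these parses have the same yield $z$, of length $n=\Theta(m)$, and each slot occupies a fixed set of positions. Put the marks of $u_0$ into the $s$th slot of the first row, the marks of $v_0$ into the $s'$th slot of the second row, and the other marks where they are in $x$. The resulting tuple of positions does not depend on $a,b$. By~\eqref{eq:coupling} it defines a term $g_{s,s'}$ with
\begin{equation}
g_{s,s'}(x(a,b))=F(a_s,b_{s'}).
\label{eq:g}
\end{equation}

We use patterns to confine the parse to the set
$$
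\calX=\{x(a,b)\mid a_{2j-1}\ne a_{2j}\mbox{ and }b_{2j-1}\ne b_{2j}\mbox{ for all }j\in[1,m]\}.
$$
A {\em window} is either a pair of consecutive slots, or a connected component of the rest of the tree together with the slots adjacent to it. Every node and every edge of $x(a,b)$ lies in a window. A window has constant size, one or two slots, and at most two holes. Each choice of the bits of its slots turns it into a pattern, called a {\em variant} of the window. Let $\Pi$ contain all variants, except that for the windows formed by slots $2j-1$ and $2j$ of a row we keep only the two variants with different bits.

\begin{lemma}\label{lemma:force}
A parse of $z$ contains at most one variant of each window. It contains a variant from $\Pi$ for every window if and only if it belongs to $\calX$.
\end{lemma}
\begin{proof}
A non-empty subcontext of a parse is determined by its set of leaves $Y$. Indeed, its side subtrees are the maximal subtrees with all leaves in $Y$, and its spine consists of the parents of their roots. Also $\bar u_0\ne\bar u_1$ and $\bar v_0\ne\bar v_1$, by~\eqref{eq:delta}. Hence all occurring variants that contain a given slot agree on its bit and on its nodes. This gives the first claim.

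If a variant occurs for every window, then these occurrences glue together into a copy of some $x(a,b)$. The copy is a subtree with $n$ leaves, so it is the whole parse. All its variants lie in $\Pi$ exactly when $x(a,b)\in\calX$.
\end{proof}

On $\calX$ write $A_j=a_{2j}$, $B_l=b_{2l}$ and $\kappa=F(0,1)+F(1,0)$. By~\eqref{eq:g}, on this set we have
\begin{eqnarray*}
\mathrm{EQ}_{jl}\;:=\;g_{2j-1,2l-1}+g_{2j,2l}&=&\kappa+\Delta\cdot[A_j=B_l],\\
\mathrm{NE}_{jl}\;:=\;g_{2j-1,2l}+g_{2j,2l-1}&=&\kappa+\Delta\cdot[A_j\ne B_l].
\end{eqnarray*}
For a simple graph with vertices $[1,m]$ and edges $\calE$, define
\begin{equation}
W(x)=3m^3\sum_{\alpha\in\Pi}[\alpha\mbox{ occurs in }x]\;+\;m^2\sum_{j=1}^m\mathrm{EQ}_{jj}(x)\;+\sum_{\{j,l\}\in\calE,\;j<l}\mathrm{NE}_{jl}(x).
\label{eq:W}
\end{equation}
On every parse the last two parts add up to a value in $[0,3m^3)$. By Lemma~\ref{lemma:force}, all maximizers of $W$ lie in $\calX$. Since $m^2>|\calE|$, they satisfy $A=B$. So they are in bijection with the vectors $A\in\{0,1\}^m$ that define maximum cuts, and $\max W$ determines the size of these cuts.

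\myparagraph{Part (a)} Take $E=-W$. Maximum cut is NP-hard, and under the Exponential Time Hypothesis it has no $2^{o(m)}$-time algorithm~\cite{GJS,IPZ}.

\myparagraph{Part (b)} Let $2^{Cn}$ bound the number of parses. Give a term with coefficient $q$ in~\eqref{eq:W} the weight $2^{\lambda q}$, so that $Z=\sum_x2^{\lambda W(x)}$. For an integer $\lambda>Cn$, the leading digit of $Z$ in base $2^\lambda$ counts the maximum cuts, which is \#P-hard~\cite{JS}. We also have $0\le\log_2Z-\lambda\max W\le Cn$. Thus for $\lambda>Cn+2n^\gamma$ an approximation within $2^{n^\gamma}$ determines $\max W$.

If $g$ has marginal $p_g$, then resetting $\omega_g$ to 1 multiplies $Z$ by $1-p_g+p_g/\omega_g$. Resetting all weights in turn leads to the number of parses, which can be computed by Theorem~\ref{th:main}(a) with $\Gamma=\varnothing$. So $Z$ reduces to marginals.

\myparagraph{Part (c)} Consider the face of the marginal polytope on which the sum of the first two parts of~\eqref{eq:W} is maximal. It is spanned by the parses in $\calX$ with $A=B$. The affine functions $(\mathrm{NE}_{jl}-\kappa)/\Delta$, $j<l$, map it onto the cut polytope of the complete graph on $m$ vertices. That polytope has extension complexity $2^{\Omega(m)}$~\cite{Fiorini}, and passing to faces or affine images does not increase extension complexity.

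A chart gives a linear program with one inequality per edge, as in~\cite{MRC}. Assign non-negative flows to the edges, with total flow 1 on the edges whose head is the root. At each other item, require that the edges having it as head and those having it as a tail (with multiplicity) have equal total flow. The edge counts of a derivation of the root are such a flow. Conversely, any such flow is the vector of expected edge counts of the random derivation that chooses edges top-down in proportion to their flows. So the marginal polytope is a linear image of the set of flows, and the bound on charts follows.

\section{Testing for couplings}\label{sec:test}
The criterion is often easy to check by hand. Each switch of a coupling must contain a mark that $f$ does not ignore. Otherwise $f$ could not distinguish $u_0\bar u_1$ from $\bar u_0u_1$, and $F$ would not depend on $a$. In particular, a feature with one argument has no coupling.

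\myparagraph{Example 4} {\em Suppose that, for all $x$ and $j$, the value $[x_{i:j}\in R]$ changes only a bounded number of times as $i$ varies. Then there is no coupling. Indeed, $i$ would lie in one switch, say $(u_0,u_1)$, and $j$ in the other, and sliding $i$ through $(\bar u_0\bar u_1)^N$ would give $2N-1$ changes for a suitable $b$. This covers Boolean combinations of regular left ideals $D^*R$ and, by symmetry, Boolean combinations of regular right ideals $RD^*$. The two kinds can be used together in~\eqref{eq:span}. They cannot always be intersected, as $1D^*\cap D^*1$ shows.}

\myparagraph{Example 5} {\em The language of words with an even number of ones is hard. Take $u_a=aa$ with its second letter marked and $v_b=bb$ with its first letter marked. Then $F(a,b)=[a=b]$.}

\myparagraph{Example 6} {\em The feature ``all labels on the path from $i$ to $j$ equal 1'' is tractable on sequences by Example 4, but hard on binary trees. Let $u_a$ and $v_b$ consist of a node labeled 1 with a marked side leaf labeled $a$ and $b$, respectively. Placing one below the other gives $F(a,b)=ab$.}

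\vspace{4pt}
In the settings of Examples 1--3 the check can be automated.

\begin{theorem}\label{th:decide}
Given a labeling grammar or a grammar with a single terminal, and given $\Gamma$, one can decide whether some $f\in\Gamma$ has a coupling. One can also compute the table $\approx$ used by Algorithm~\ref{alg:chart}.
\end{theorem}

\myparagraph{Remark 3} For other grammars parts (a) and (b) of Theorem~\ref{th:main} remain valid, since the finite table $\approx$ exists in any case. We make no claim that it is computable for them.

\subsection{Proof of Theorem~\ref{th:decide}}
If there is no coupling, then $(\ast)$ holds by Lemma~\ref{lemma:star}. If $(\ast)$ holds, then all instances have charts of polynomial size by Section~\ref{sec:easy}, so there is no coupling by Theorem~\ref{th:hard}(c). It is therefore enough to decide $(\ast)$. Both $(\ast)$ and $\approx$ are determined by the finite set of flip pairs, which we now compute.

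Call a triple of types $(e,\sigma_0,\sigma_1)$ with idempotent $e$ {\em realizable} if some switch has $\tau(u_a)=\sigma_a$ and $\tau(\bar u_a)=e$ for $a=0,1$. The flip pairs are obtained from the pairs $(e\sigma_0e,e\sigma_1e)$ of realizable triples by repeatedly composing both entries with the type of one marked tree or context, either through a hole or under a binary rule. This is a finite closure computation, so it remains to test realizability.

The non-empty marked contexts $u$ with $\tau(u)=\sigma_a$ and $\tau(\bar u)=e$ form a regular tree language $U_a$. We must decide whether $U_0$ and $U_1$ contain contexts with the same shape and marking. We may assume that their nonterminals agree.

\noindent{\bf Case 1}: $G$ is a labeling grammar. We may assume that useless nonterminals have been removed. Two contexts of the same shape can then be completed, in the same way, to parses of the same string. By unambiguity these parses differ only in the copies of terminal rules they use. A node is determined by its span, so the two contexts also differ only in these copies. The pair can thus be written as one context with two labels at each leaf, and the question becomes emptiness of a tree automaton.

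\noindent{\bf Case 2}: $G$ has a single terminal $\bullet$. Write the yield of a marked context as one string, using special letters for the marked leaves, for the variables and for the separators between components. The number of special letters is bounded, so we can try each possible sequence of them in turn. A finite transducer checks this sequence and renames the letters in the $j$th gap between special letters to $\bullet_j$. After this, a string is determined by its vector of letter counts.

The yields of $U_a$ form a multiple context-free language. Such languages are effectively closed under finite transductions, and their sets of letter counts are effectively semilinear~\cite{Seki}. We are left with testing whether two semilinear sets intersect, which is decidable by integer programming.

\end{document}
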